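# The Sharp Number of Observed Transitions for Learning the Value Function of Uniformly Convex Control Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many observed transitions (start state, control, end state, integrated cost) are needed to learn the optimal value function of a discounted deterministic control problem, and how long they should last. The state space is the $n$-torus. The unknown dynamics are Lipschitz and affine in $m\le 2n-3$ bounded controls. The unknown cost is Lipschitz and uniformly convex in the control, with Lipschitz control gradient. The discount rate exceeds the Lipschitz constant of the dynamics. The learner is deterministic, knows bounds for these constants, and may start a simulator anywhere.

If the speed of the system is bounded away from zero and transitions last at most $H$, the worst-case number of transitions for accuracy $\varepsilon$ in the maximum norm has the exact order
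$$\varepsilon^{1-n}\big/\big(\varepsilon+\min\{H,\sqrt\varepsilon\}\big).$$
Thus point evaluations of the model cost $\varepsilon^{-n}$, transitions of duration $\sqrt\varepsilon$ cost only $\varepsilon^{-(n-1/2)}$, and longer ones do not help. The optimal order is attained by an adaptive scheme for the Q-function, which also returns $\varepsilon$-optimal controls and a computable error bound. Without uniform convexity, or without motion, the worst case is again at least of order $\varepsilon^{-n}$.

**AMS Subject Classification:** 49L20, 65Y20, 68T05, 93C57

**Keywords:** learning optimal control, sampled data, Q-function, information complexity, adaptive grid, choice of time step

**Running Head:** Transitions Needed to Learn a Value Function

## 1 Introduction

An agent that learns to control a continuous process usually sees neither the vector field nor the running cost. It applies a control for some time and is told where the system ended and what the step cost. When each such experiment is expensive, one wants to know how many are needed and how long they should be.

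Pareigis [14] studied Q-learning from exactly these data, with mesh size $k$ and time step $h$. He obtained the error bound $C(\sqrt h+k/\sqrt h)$ for samples at the grid vertices, and an enclosure $V_*\le V_h^k\le V^*$ intended for error estimation and grid refinement. With $h=k$, his bound asks for $\varepsilon^{-2n}$ transitions per control to reach accuracy $\varepsilon$. His paper ends with the problem of finding the optimal $k$ and $h$ for an unknown system. Adaptive choices are proposed in [15] and [13].

Sharp information bounds for dynamic programming are known in discrete time, where an observation is a value at one point; see [5], [19], [3]. In continuous time, Treven et al. [17] choose the moments at which the state derivative is measured, which is again pointwise information. The papers [20], [22] analyse the error caused by a finite sampling interval, and [21] finds an optimal interval for noisy Monte Carlo evaluation of a linear-quadratic system. For ordinary differential equations, Kacewicz [7] showed that integrals of the right-hand side are more informative than its values. To our knowledge, the sharp number of transitions has not been determined for a nonparametric class of continuous-time control problems in which the learner chooses their duration.

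We determine it for periodic, control-affine Lipschitz systems with $m\le2n-3$ controls, uniformly convex control cost and large discount. The precise assumptions are (A1)–(A3) below. If $v(x)$ is a Lipschitz lower bound for the speed of the optimal trajectories, our scheme reaches accuracy $\varepsilon$ with at most
$$C\,\varepsilon^{-(n-1/2)}\int_G\frac{dx}{v(x)+\sqrt\varepsilon}\tag{1}$$
transitions. It does not need to know $v$. The integral stays bounded if the system keeps moving, and also if $v$ is proportional to the distance from finitely many rest points.

For every constant $v\in[0,1]$, no deterministic learner has a better worst-case order, whatever durations and control functions it uses. A deterministic method that evaluates the model pointwise needs order $\varepsilon^{-n}$ evaluations in the worst case. For moving systems, observed transitions are therefore worth more than values of the model itself, and the optimal parameters are $k\asymp\varepsilon$ and $h\asymp\sqrt k$.

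The reason is as follows. To leave a tube of width $\varepsilon$ in time $\tau$, a trajectory must change its velocity by $\varepsilon/\tau$. This costs $(\varepsilon/\tau)^2$ per unit time, while Lipschitz data offer a gain of only $\varepsilon$. Hence only averages along tubes of length $\sqrt\varepsilon$ matter, and one transition measures such an average. Two difficulties remain. The tubes must follow the optimal flow, which is unknown and may be discontinuous. Their averages can be added only if the tubes fit end to end.

Several of our tools have earlier sources:

- Placing fine nodes on the faces of a coarse mesh is familiar from shortest path algorithms [1], and the tubes have the parabolic scaling of curvelets [4].
- Lemma 2.3 is a version of the second-order accuracy of piecewise constant controls, cf. [18]. Lemma 2.4 is a corner-cutting argument in the spirit of Mather [11].
- Averaging over translates comes from Krylov [10].
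- The algorithm combines optimistic planning [12] with refinement according to the influence of a cell on the value [13], using a fractional form of bulk marking [6].
- The lower bound uses the classical argument for the widths of a cube [16].

Section 2 states the problem and proves two consequences of convexity. Section 3 describes the cells and the choice of durations. Section 4 gives the algorithm and proves (1). Section 5 contains the lower bounds and the resulting exact orders.

## 2 Formulation of the learning problem

Let $n\ge2$, $G=\mathbb R^n/\mathbb Z^n$ and $A=[-1,1]^m$. Functions on $G$ are regarded as periodic functions, and trajectories are followed in $\mathbb R^n$. For a measurable control $a:[0,\infty[\,\to A$, let $\varphi_{x,a}$ solve $\dot\varphi=f(\varphi,a)$, $\varphi(0)=x$. An element of $A$ also denotes the corresponding constant control. Put
$$r_t(x,a)=\int_0^te^{-\rho s}g(\varphi_{x,a}(s),a(s))\,ds,\qquad J=r_\infty,\qquad V(x)=\inf_aJ(x,a).$$

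Fix $\rho>L_f\ge0$, $0<\mu\le1$ and $M\ge\max\{2m+2,L_f\}$. The class $\mathcal C$ consists of the pairs $(f,g)$ with the following properties.

**(A1)** $f(x,a)=f_0(x)+B(x)a$, $|f|\le M$, and $f(\cdot,a)$ is $L_f$-Lipschitz for every $a\in A$.

**(A2)** $0\le g\le M$, and $g$ and its gradient $g_a$ with respect to $a$ are $M$-Lipschitz in $(x,a)$.

**(A3)** $g(x,a)-\mu|a|^2$ is convex in $a$.

For $0\le\nu\le1$, let $\mathcal C_\nu$ be the subclass with $|f|\ge\nu$ everywhere. Unless stated otherwise, the constants $C,c>0$ and those implied by $O(\cdot)$ depend only on $n,m,\rho,L_f,\mu,M$.

By Gronwall's lemma, $V$ and all the functions $J(\cdot,a)$ are Lipschitz with constant $L_V=M/(\rho-L_f)$. Optimal controls exist. Indeed, a minimizing sequence has a weak-$*$ convergent subsequence, the trajectories then converge by (A1), and the cost is lower semicontinuous by (A3).

**Definition 2.1** To *observe a transition*, a learner chooses a state $y$, a duration $\tau>0$ and a control $a$ on $[0,\tau]$. It receives $\varphi_{y,a}(\tau)$ and $r_\tau(y,a)$. A learner is deterministic, and each choice may depend on all earlier answers. It is *$\varepsilon$-accurate* on a class if, for every system in the class, it stops and returns a function $\hat V$ with $\sup|\hat V-V|\le\varepsilon$.

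We write $N_\nu(\varepsilon,H)$ for the least worst-case number of observations of an $\varepsilon$-accurate learner on $\mathcal C_\nu$ that uses only durations $\tau\le H$. For $H=0$, an observation is the pair $f(y,a),g(y,a)$ at a chosen point.

**Definition 2.2** An $M$-Lipschitz function $v:G\to[0,M]$ is a *speed bound* if from every state there starts an optimal trajectory with $|\dot\varphi|\ge v(\varphi)$ almost everywhere.

For example, $v=0$ and $v(x)=\min_a|f(x,a)|$ are always speed bounds.

We measure the loss of a control up to time $t$ by
$$\Delta_t(x,a)=r_t(x,a)+e^{-\rho t}V(\varphi_{x,a}(t))-V(x).$$
The dynamic programming principle [2] gives $\Delta_t\ge0$. Directly from the definition,
$$\Delta_{t+s}(x,a)=\Delta_t(x,a)+e^{-\rho t}\Delta_s\big(\varphi_{x,a}(t),a(t+\cdot)\big).\tag{2}$$
So $\Delta_t(x,a)$ increases with $t$, and its limit is $J(x,a)-V(x)$.

**Lemma 2.3** *Let $0<t\le1$, and let $\bar a$ be the mean of a control $a$ over $[0,t]$. Then*
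$$\Delta_t(x,a)\ \ge\ \Delta_t(x,\bar a)+c\int_0^t|a-\bar a|^2ds-Ct^3.$$

**Proof.** Put $\omega^2=\int_0^t|a-\bar a|^2ds$, $\varphi=\varphi_{x,a}$ and $\bar\varphi=\varphi_{x,\bar a}$. By (A1), $B$ is bounded and Lipschitz. Gronwall's lemma gives $|\varphi-\bar\varphi|\le Ct^{1/2}\omega$ on $[0,t]$. Since $a-\bar a$ has mean zero,
$$\varphi(t)-\bar\varphi(t)=\int_0^t\big(f(\varphi,a)-f(\bar\varphi,a)\big)ds+\int_0^t\big(B(\bar\varphi)-B(x)\big)(a-\bar a)\,ds=O(t^{3/2}\omega).$$
By (A2) and (A3),
$$r_t(x,a)-r_t(x,\bar a)\ge-Ct^{3/2}\omega+\int_0^te^{-\rho s}g_a(\bar\varphi,\bar a)\cdot(a-\bar a)\,ds+\mu e^{-\rho}\omega^2 .$$
The function $s\mapsto e^{-\rho s}g_a(\bar\varphi(s),\bar a)$ is Lipschitz, so the integral is also $O(t^{3/2}\omega)$. As $V$ is Lipschitz,
$$\Delta_t(x,a)-\Delta_t(x,\bar a)\ge\mu e^{-\rho}\omega^2-Ct^{3/2}\omega .$$
Young's inequality completes the proof. □

From now on $h=4^{-q}$ for an integer $q\ge1$. We also fix a system in $\mathcal C$ and a speed bound $v$. The next lemma says that all nearly optimal paths passing through a point use nearly the same action there.

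**Lemma 2.4** *There is a piecewise constant map $a^*:G\to A$ with the following properties for every $z\in G$.*

*(a) $|f(z,a^*(z))|\ge v(z)-Ch$.*

*(b) If $a^\pm\in A$, $\tau^\pm\in[h,2h]$ and $\varphi_{z^-,a^-}(\tau^-)=z$, then*
$$h\,|a^--a^*(z)|^2+h\,|a^+-a^*(z)|^2\le C\big(\Delta_{\tau^-}(z^-,a^-)+\Delta_{\tau^+}(z,a^+)+h^3\big).$$

**Proof.** Divide $G$ into half-open cubes of side $h^3$. For a cube with centre $z_0$, choose an optimal control $b$ from $z_0$ as in Definition 2.2. On this cube let $a^*$ be the mean of $b$ over $[0,h]$.

Since $\Delta_h(z_0,b)=0$, Lemma 2.3 gives $\int_0^h|b-a^*|^2ds\le Ch^3$. Hence there is a time $s\le h$ with
$$|b(s)-a^*|\le Ch\qquad\text{and}\qquad|f(\varphi_{z_0,b}(s),b(s))|\ge v(\varphi_{z_0,b}(s)).$$
For $z$ in the cube we have $|\varphi_{z_0,b}(s)-z|\le Ch$, and (a) follows.

For (b), note that $\Delta_h(z,b)\le J(z,b)-V(z)\le2L_V|z-z_0|\le Ch^3$. Suppose a control has means $a'$ and $a''$ on two adjacent intervals of length at least $h$, and mean $\bar a$ on their union. Then
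$$\int|a-\bar a|^2ds\ge h|a'-\bar a|^2+h|a''-\bar a|^2\ge\tfrac h2|a'-a''|^2.$$
Apply Lemma 2.3 and (2) to two controls starting at $z^-$. The first is $a^-$ followed by $b|_{[0,h]}$, and the second is $a^-$ followed by $a^+$. We obtain
$$h|a^--a^*(z)|^2\le C\big(\Delta_{\tau^-}(z^-,a^-)+h^3\big),$$
$$h|a^--a^+|^2\le C\big(\Delta_{\tau^-}(z^-,a^-)+\Delta_{\tau^+}(z,a^+)+h^3\big).$$
The triangle inequality gives (b). □

## 3 Discretization of state, action and time

Put $k=h^2$. Let $\kappa\in\{h,h/4,h/16,\dots,k\}$. A *cell of size $\kappa$* is a product $Z=P\times S$, where $P\subset G$ is a cube of the grid $\kappa\mathbb Z^n$ and $S\subset A$ is a cube of the grid $\sqrt\kappa\,\mathbb Z^m$. Cubes are half-open, except at the upper faces of $A$. Splitting a cell of size $\kappa>k$ produces $4^n2^m$ cells of size $\kappa/4$. We will often use
$$h^2\le h\sqrt\kappa\le\kappa\le h .$$

For an integer power of two $\ell\le h$, define the *skeleton*
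$$\Sigma_\ell=\{x:\ x_i\in\ell\mathbb Z\text{ for some }i\}.$$
Thus $\Sigma_\ell\subset\Sigma_{\ell'}$ when $\ell'\le\ell$. Each cell gets its own duration, chosen so that its transitions end near a skeleton. This is what makes the tubes fit together.

**OBSERVE($Z$).** Let $(y,a_Z)$ be the centre of $Z=P\times S$.

1. Observe the transition from $y$ with action $a_Z$ and duration $h$. Put $u=(\varphi_{y,a_Z}(h)-y)/h$.
2. If $u=0$, put $\tau_Z=h$. Otherwise let $\ell$ be the largest power of two with $\ell\le h\min\{|u|_\infty,1\}$, and choose $\tau_Z\in[h,2h]$ with $y+\tau_Zu\in\Sigma_\ell$.
3. For each of the $2^m$ corners of $S$, observe the transition from $y$ with that action and duration $\tau_Z$.
4. Let $d_Z(a)$ and $r_Z(a)$ be the multilinear interpolants on $S$ of the observed displacements and costs.

The choice in step 2 is possible because one coordinate of $y+tu$ moves by at least $\ell$ while $t$ runs through $[h,2h]$.

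The computations use the finite sets $X=h^3\mathbb Z^n/\mathbb Z^n$ and $U=h^2\mathbb Z^m\cap A$. These require no observations. Suppose $G\times A$ is partitioned into observed cells, and let $(x,a)\in X\times U$ lie in the cell $Z$. We write $\kappa(x,a)$ for the size of $Z$, and put
$$\tau(x,a)=\tau_Z,\qquad\hat r(x,a)=r_Z(a),\qquad\hat\varphi(x,a)=\text{a point of $X$ nearest to }x+d_Z(a).$$

**Lemma 3.1** *With $\tau=\tau(x,a)$ and $\kappa=\kappa(x,a)$,*
$$|\hat r(x,a)-r_\tau(x,a)|+|\hat\varphi(x,a)-\varphi_{x,a}(\tau)|\le Ch\kappa .$$

**Proof.** Let $a^{(i)}$ be the corners of $S$ and $\lambda_i\ge0$ the interpolation weights. They satisfy $\sum\lambda_i=1$ and $\sum\lambda_ia^{(i)}=a$. For $t\le2h$, Gronwall's lemma gives
$$|\varphi_{y,a^{(i)}}(t)-\varphi_{x,a}(t)|\le C(\kappa+h\sqrt\kappa)\le C\kappa .$$
Therefore
$$\sum_i\lambda_i\,g(\varphi_{y,a^{(i)}}(t),a^{(i)})=\sum_i\lambda_i\,g(\varphi_{x,a}(t),a^{(i)})+O(\kappa)=g(\varphi_{x,a}(t),a)+O(\kappa).$$
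The last step uses that $g_a$ is Lipschitz and $|a^{(i)}-a|^2\le m\kappa$. The same identity holds for $f$, which is affine in $a$. Integrate over $[0,\tau]$, with the discount factor in the case of $g$. Rounding to $X$ adds $O(h^3)=O(h\kappa)$. □

**Lemma 3.2** *Let $x'=\hat\varphi(x,a)$, and let $u$ and $\ell$ be those of the cell containing $(x,a)$, whose size is $\kappa$. Then $|u-f(x',a)|\le C\sqrt\kappa$. If $u\ne0$, then $\operatorname{dist}(x',\Sigma_\ell)\le C\kappa$.*

**Proof.** We have $u=f(y,a_Z)+O(h)$ and $|a-a_Z|\le C\sqrt\kappa$. So $f(p,a)=u+O(\sqrt\kappa)$ at all points $p$ within $O(h)$ of $y$. These include $x'$ and $\varphi_{x,a}(t)$ for $t\le2h$, which proves the first claim. By Lemma 3.1,
$$x'=x+\tau_Zu+O(h\sqrt\kappa)=y+\tau_Zu+O(\kappa),$$
and $y+\tau_Zu\in\Sigma_\ell$. □

## 4 An algorithm for learning

### 4.1 Lower Q-function and refinement

Let $\Lambda$ be the constant of Lemma 4.1 below. Define $Q_*$ on $X\times U$ and $V_*$ on $X$ by
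$$Q_*(x,a)=\hat r(x,a)-\Lambda h\,\kappa(x,a)+e^{-\rho\tau(x,a)}V_*(\hat\varphi(x,a)),\qquad V_*(x)=\min_{a\in U}Q_*(x,a).\tag{3}$$
This says $V_*=TV_*$ for a monotone operator $T$, which is a contraction with factor at most $e^{-\rho h}$ in the maximum norm. The solution is unique and can be found by policy iteration in finitely many steps.

The *plan* from $x_0\in X$ is the sequence in which $a_j$ minimizes $Q_*(x_j,\cdot)$, with a fixed rule for ties, and $x_{j+1}=\hat\varphi(x_j,a_j)$. Write $\tau_j,\kappa_j,\hat r_j$ for the values at $(x_j,a_j)$. Put
$$\gamma_j=e^{-\rho(\tau_0+\dots+\tau_{j-1})},\qquad w_j=h\gamma_j,\qquad E(x_0)=\sum_{j\ge0}w_j\kappa_j .$$
A plan is eventually periodic, so such sums can be computed exactly. We have
$$\sum_{j\ge0}w_j\le1+1/\rho,\qquad V_*(x_0)=\sum_{j\ge0}\gamma_j\hat r_j-\Lambda E(x_0).\tag{4}$$
Let $\pi_{x_0}$ be the control that applies $a_0$ for time $\tau_0$, then $a_1$ for time $\tau_1$, and so on.

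**Lemma 4.1** *There is a constant $\Lambda$ such that, for every partition and every $x_0\in X$,*
$$V_*(x_0)\le V(x_0)\le J(x_0,\pi_{x_0})\le V_*(x_0)+2\Lambda E(x_0).$$

**Proof.** Let $x\in X$, and let $\bar b$ be the mean over $[0,2h]$ of an optimal control from $x$. Lemma 2.3 gives $\Delta_{2h}(x,\bar b)\le Ch^3$. Replacing $\bar b$ by a nearest $a\in U$ changes this by $O(h^3)$. Since $\Delta_t$ increases with $t$, we get $\Delta_\tau(x,a)\le Ch^3$ for $\tau=\tau(x,a)$. By Lemma 3.1,
$$\hat r(x,a)+e^{-\rho\tau}V(\hat\varphi(x,a))\le V(x)+Ch^3+Ch\kappa(x,a)\le V(x)+\Lambda h\kappa(x,a)$$
if $\Lambda$ is large. Thus $TV\le V$ on $X$, and $V_*=\lim_iT^iV\le V$.

Next let $J_j(x)$ be the cost, from the state $x$, of the control $\pi_{x_0}$ with its first $j$ pieces removed. Each $J_j$ is bounded by $M/\rho$ and is $L_V$-Lipschitz. For large $\Lambda$, Lemma 3.1 gives
$$J_j(x_j)\le\hat r_j+\Lambda h\kappa_j+e^{-\rho\tau_j}J_{j+1}(x_{j+1}).$$
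Multiply by $\gamma_j$, sum over $j$, and use (4). □

So $V^*=V_*+2\Lambda E$ is a computable upper bound for $V$ on $X$. The algorithm refines along the plan with the largest gap $V^*-V_*$. Cells collect credit over the rounds, so that a long plan does not cause many splits at once.

**Q-SKELETON($h$).** Start with all cells of size $h$. Every cell is observed when it is created and starts with credit $0$. Repeat the following round.

1. Solve (3), and choose $x_0\in X$ with maximal $E(x_0)$.
2. If $E(x_0)\le(4+2/\rho)k$, stop and return $V_*$ and the controls $\pi_x$, $x\in X$.
3. For each cell $Z$ of the partition with size $\kappa>k$, add to its credit the amount
$$\frac1{E(x_0)}\sum_{j\ge1:\ (x_j,a_j)\in Z}w_j\kappa_j .$$
4. Split every cell whose credit is at least $1$.

### 4.2 The number of transitions

The next lemma shows that plans follow the optimal flow on average, although the learner does not know that flow. Let $P_\kappa(x)$ be the grid cube of side $\kappa$ containing $x$. Let $\alpha_P$ be the mean of $a^*$ over a cube $P$.

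**Lemma 4.2** *Consider a plan for any partition, and put $E=E(x_0)$. If $k\le\sigma\le h$ and $|\xi|_\infty\le\sigma$, then*
$$\sum_{j\ge1}w_j\Big(|a_{j-1}-a^*(x_j+\xi)|^2+|a_j-a^*(x_j+\xi)|^2\Big)\le C(E+\sigma).\tag{5}$$
*For every cell size $\kappa$,*
$$\sum_{j\ge1}w_j\,|a_j-\alpha_{P_\kappa(x_j)}|^2\le C(E+\kappa).\tag{6}$$

**Proof.** Put
$$D_j=\hat r_j+e^{-\rho\tau_j}V(x_{j+1}+\xi)-V(x_j+\xi).$$
The sum of the $\gamma_jD_j$ telescopes. By (4) and Lemma 4.1,
$$\sum_{j\ge0}\gamma_jD_j=V_*(x_0)+\Lambda E-V(x_0+\xi)\le\Lambda E+C\sigma .\tag{7}$$

Moving the start of a transition of duration at most $2h$ by $\xi$ changes its displacement and its cost by $O(h\sigma)$. Together with Lemma 3.1, this gives
$$\varphi_{x_j+\xi,a_j}(\tau_j)=x_{j+1}+\xi+O\big(h(\kappa_j+\sigma)\big),\qquad r_{\tau_j}(x_j+\xi,a_j)=\hat r_j+O\big(h(\kappa_j+\sigma)\big).$$
Define $p_j$ by $\varphi_{p_j,a_j}(\tau_j)=x_{j+1}+\xi$. The backward flow is Lipschitz, so $p_j=x_j+\xi+O(h(\kappa_j+\sigma))$. Hence both $\Delta_{\tau_j}(x_j+\xi,a_j)$ and $\Delta_{\tau_j}(p_j,a_j)$ are at most
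$$\delta_j:=D_j+Ch(\kappa_j+\sigma).$$
In particular $\delta_j\ge0$. By (7) and (4), $\sum_j\gamma_j\delta_j\le C(E+\sigma)$.

For $j\ge1$, apply Lemma 2.4(b) with $z=x_j+\xi$, $z^-=p_{j-1}$, $a^-=a_{j-1}$ and $a^+=a_j$. It gives
$$h|a_{j-1}-a^*(x_j+\xi)|^2+h|a_j-a^*(x_j+\xi)|^2\le C(\delta_{j-1}+\delta_j+h^3).$$
Multiply by $\gamma_j$ and sum. Since $\gamma_j\le\gamma_{j-1}$ and $\sum_j\gamma_jh^3\le Ck\le C\sigma$, we obtain (5).

For (6), take $\sigma=\kappa$ and average (5) over $\xi\in[-\kappa,\kappa]^n$. The cube $x_j+[-\kappa,\kappa]^n$ contains $P_\kappa(x_j)$ and has $2^n$ times its volume. Jensen's inequality on $P_\kappa(x_j)$ gives (6). □

**Theorem 1** *Let $m\le2n-3$, let $(f,g)\in\mathcal C$, and let $v$ be any speed bound. Then Q-SKELETON($h$) stops after observing at most*
$$C\,h^{-(2n-1)}I,\qquad I=\int_G\frac{dx}{v(x)+h},$$
*transitions. All have constant actions and durations in $[h,2h]$. At termination, for every $x\in G$ and a nearest point $x'\in X$,*
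$$|V(x)-V_*(x')|\le Ch^2,\qquad J(x,\pi_{x'})\le V(x)+Ch^2 .$$
*In particular, for $0<\varepsilon\le1$, a suitable $h\asymp\sqrt\varepsilon$ yields an $\varepsilon$-accurate value function and $\varepsilon$-optimal controls from all states, with the number of transitions bounded by (1).*

**Proof.** The error bounds follow from Lemma 4.1, the stopping rule and $|x-x'|\le Ch^3$. It remains to count. We exhibit a fixed set of $O(h^{-(2n-1)}I)$ cells that receives credit at least $1/4$ in every round before the last.

*Step 1: exceptional steps.* Consider a round in which the algorithm does not stop, and put $E=E(x_0)>(4+2/\rho)k$. Call $w_j\kappa_j$ the *share* of step $j$. Step $0$ has share at most $k$. By (4), the steps with $\kappa_j=k$ have total share at most $(1+1/\rho)k$. So the steps that earn credit have total share at least $E/2$.

Let $\beta=1/(2m)$, and let $K$ be a large constant. Call a step $j\ge1$ *exceptional* if one of the following holds, where $\kappa=\kappa_j$:

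(i) $\kappa_{j-1}>K\kappa$;

(ii) $|f(x_j,a_{j-1})|<v(x_j)-K\sqrt\kappa$;

(iii) $|a_j-\alpha_{P_\kappa(x_j)}|^2>K\kappa\,(\kappa/k)^{1+\beta}$.

Since $w_j\le w_{j-1}$, the steps of type (i) have total share at most $E/K$.

For a step of type (ii), Lemma 2.4(a) gives $|a_{j-1}-a^*(x_j)|\ge cK\sqrt{\kappa_j}$ if $K$ is large. By (5) with $\xi=0$ and $\sigma=k$, these steps have total share at most $CE/K^2$.

By (6), the steps of type (iii) with a given size $\kappa$ have total share at most
$$\frac CK\,(E+\kappa)\Big(\frac k\kappa\Big)^{1+\beta}\le\frac CK\,(E+k)\Big(\frac k\kappa\Big)^{\beta}.$$
Summing over $\kappa=k,4k,16k,\dots$ gives at most $CE/K$.

Now fix $K$ so that all exceptional steps together have share at most $E/4$. Then the steps that are not exceptional earn credit at least $1/4$ in the round. Later constants may depend on $K$.

*Step 2: where the other steps start.* Let step $j\ge1$ be not exceptional, and put $\kappa=\kappa_j$. Let $u$ and $\ell$ belong to the cell of step $j-1$. Since (i) and (ii) fail, Lemma 3.2 gives
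$$|u|\ge v(x_j)-C\sqrt\kappa .$$
So either $v(x_j)\le C\sqrt\kappa$, or $|u|\ge v(x_j)/2>0$. In the second case the choice of $\ell$ gives $\ell\ge c\,h\,v(x_j)$, and Lemma 3.2 gives $\operatorname{dist}(x_j,\Sigma_\ell)\le C\kappa$.

Hence there is a constant $C_1\ge M$ such that $x_j\in\Omega_\kappa$, where $\Omega_\kappa$ is the set of those $x$ for which
$$v(x)\le C_1\sqrt\kappa\qquad\text{or}\qquad\operatorname{dist}(x,\Sigma_\ell)\le C_1\kappa\ \text{ for some }\ell\ge h\,v(x)/C_1 .$$

*Step 3: the size of $\Omega_\kappa$.* Let $R$ be a grid cube of side $h$, and put $v_0=\inf_Rv$. We claim that the number of grid cubes of side $\kappa$ in $R$ that meet $\Omega_\kappa$ is at most
$$C\Big(\frac h\kappa\Big)^n\frac{\kappa}{h(v_0+h)} .\tag{8}$$

If $v_0\le C_1\sqrt\kappa$, then $h(v_0+h)\le C\kappa$. So (8) bounds the number of all cubes of side $\kappa$ in $R$.

Otherwise $v_0\ge h$. Let $\ell_0\le h$ be the smallest power of two with $\ell_0\ge hv_0/C_1$. The skeletons are nested, so $\Omega_\kappa\cap R$ lies within distance $C_1\kappa$ of $\Sigma_{\ell_0}$. At most $Ch/\ell_0$ hyperplanes of $\Sigma_{\ell_0}$ come that close to $R$. Each accounts for at most $C(h/\kappa)^{n-1}$ cubes. This gives (8) again.

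Since $v$ is Lipschitz, $v+h\le C(v_0+h)$ on $R$. Summing (8) over $R$, we find that at most $C\kappa^{1-n}h^{-1}I$ cubes of side $\kappa$ meet $\Omega_\kappa$.

*Step 4: the credits.* Call a cell $P\times S$ of size $\kappa$ *relevant* if $P$ meets $\Omega_\kappa$ and
$$\operatorname{dist}(S,\alpha_P)^2\le K\kappa\,(\kappa/k)^{1+\beta}.$$
This property does not depend on the round. For given $P$, at most $C(\kappa/k)^{(1+\beta)m/2}$ cubes $S$ qualify. Since
$$(1+\beta)\frac m2=\frac m2+\frac14\le n-\frac54,$$
the number $N_0$ of relevant cells satisfies
$$N_0\le C\,h^{-1}I\,k^{1-n}\sum_\kappa(\kappa/k)^{-1/4}\le C\,h^{-(2n-1)}I .$$

Every step $j\ge1$ that is not exceptional lies in a relevant cell. So the relevant cells receive credit at least $1/4$ in each round that does not stop. A round hands out total credit at most $1$, and a cell is split once its credit reaches $1$. Hence no cell ever receives more than $2$, and there are at most $8N_0$ such rounds.

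Each split uses up credit at least $1$, so there are at most $8N_0$ splits. Each costs $4^n2^m(2^m+1)$ transitions. The initial partition costs $Ch^{-n-m/2}\le Ch^{-(2n-1)}I$ transitions, because $m\le2n-3$ and $I\ge1/(M+1)$. □

**Remark 4.3** The observations enter the proof only through Lemmas 3.1 and 3.2. These remain true, with larger constants, if every observed end state and cost has an error $O(h^3)$. So Theorem 1 remains true in that case, after enlarging $\Lambda$.

**Remark 4.4** For $m=2n-2$, for instance for two controls in the plane, take $\beta=0$ and replace $K$ by $K\log(1/h)$ in (iii) and in Step 4. There are $O(\log(1/h))$ cell sizes, so Step 1 is unaffected. The bound of Theorem 1 then holds with an extra factor $\log^n(1/h)$.

## 5 Lower bounds and the optimal time step

The lower bounds already hold for one very simple system, and even if its dynamics are known to the learner. For $0\le\nu\le1$ put
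$$f(x,a)=\nu e_1+a_1e_2,\qquad g_0(x,a)=1+\mu|a|^2 .\tag{9}$$
In the next theorem we also allow $\mu=0$. The value function of (9) is $1/\rho$. If $p:G\to[-1,1]$ is 1-Lipschitz, then $(f,g_0+p)$ satisfies (A1)–(A3) and $|f|\ge\nu$.

**Theorem 2** *Let $m\ge1$ and $0\le\mu,\nu\le1$. There are $c,\varepsilon_0>0$, depending only on $n$ and $\rho$, such that the following holds for $0<\varepsilon\le\varepsilon_0$. Suppose a learner is $\varepsilon$-accurate on all the systems $(f,g_0+p)$ above, and makes $N$ observations on $(f,g_0)$.*

*(a) Whatever durations and controls it uses,*
$$N\ge c\,\varepsilon^{1-n}\big/\big(\varepsilon+\nu\sqrt{\mu\varepsilon}\big).$$

*(b) If all durations are at most $H$, including the case $H=0$, then*
$$N\ge c\,\varepsilon^{1-n}\big/(\varepsilon+H).$$

**Proof.** The trajectories do not depend on $p$. So each observation made on $(f,g_0)$ defines a linear functional of $p$, namely the change in the observed cost. If all $N$ functionals vanish at $p$, the learner asks the same questions on $(f,g_0+p)$, gets the same answers and returns the same function. We show that, if $N$ is too small, some such $p$ lowers the value at some state by more than $2\varepsilon$. This contradicts $\varepsilon$-accuracy.

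(a) Let $1/\delta$ and $1/\ell$ be integers with $\ell\ge\delta$. Tile $G$ by $N_1=\ell^{-1}\delta^{1-n}$ boxes with side $\ell$ in the direction $e_1$ and side $\delta$ in the other directions. On $[0,1]^n$ put
$$\psi(t)=\chi(t_1)\sin(2\pi t_2)\prod_{i\ge3}\chi(t_i),\qquad\chi(s)=\min\{s,1-s\}.$$
For a box $W$, let $\psi_W$ be $\psi$ in the affine coordinates $t$ of $W$, extended by zero. There is $\theta=\theta(n)>0$ such that
$$p=\theta\delta\sum_W\eta_W\psi_W$$
is 1-Lipschitz and bounded by $1$ whenever all $|\eta_W|\le1$.

Suppose $N\le N_1/2$. The vectors $\eta\in[-1,1]^{N_1}$ annihilated by the $N$ functionals form a nonempty polytope. At a vertex of this polytope at least $N_1-N$ coordinates equal $\pm1$. Fix such a vertex. The mean of $\eta_W^2$ over all boxes is then at least $1/2$.

In each column of boxes along $e_1$, consider the closed curve given in each box by
$$t_2=\tfrac12+\tfrac12\eta_W\chi(t_1),\qquad t_i=\tfrac12\quad(i\ge3).$$
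On this curve,
$$\eta_W\sin(2\pi t_2)=-|\eta_W|\sin\big(\pi|\eta_W|\chi(t_1)\big)\le-2\eta_W^2\chi(t_1).$$
So the mean of $p$ along the curve in $W$, with respect to $t_1$, is at most $-c_1\delta\eta_W^2$, where $c_1=\theta\,2^{2-n}/6$.

The system can follow the curve with $|a_1|\le\nu\delta|\eta_W|/(2\ell)\le1$ and the other controls zero. Assume
$$\ell\ge\nu\sqrt{\mu\delta/c_1}.\tag{10}$$
Then the control cost in $W$ satisfies $\mu|a|^2\le c_1\delta\eta_W^2/4$.

Start on the curve of a uniformly chosen column, with $x_1$ uniformly distributed, and follow the curve. The coordinate $x_1$ stays uniformly distributed at all times. Hence the mean total cost is at most $1/\rho-3c_1\delta/(8\rho)$, and the value at some state is no larger.

Choose $\delta\asymp\varepsilon$ with $3c_1\delta/(8\rho)>2\varepsilon$, and $\ell\asymp\delta+\nu\sqrt{\mu\delta}$ with $\ell\ge\delta$ and (10). This is possible for small $\varepsilon$. It follows that $N>N_1/2$, which proves (a).

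(b) Tile $G$ by closed cubes of side $\delta$. A trajectory of duration at most $H$ meets at most $C(1+H/\delta)$ of them, with $C=C(n)$. Suppose $NC(1+H/\delta)\le\delta^{-n}/2$. Then at least half of the cubes are not met by any observation.

Put $p=-\delta\prod_i\chi(t_i)$ on these cubes and $p=0$ elsewhere. This function is 1-Lipschitz, all $N$ functionals vanish at it, and its mean is at most $-4^{-n}\delta/2$. Use the control $a=0$ from a uniformly distributed state. As before, the value at some state is at most $1/\rho-4^{-n}\delta/(2\rho)$. A suitable $\delta\asymp\varepsilon$ proves (b). □

Taking $\mu=0$ or $\nu=0$ in (a) gives $N\ge c\,\varepsilon^{-n}$. So neither uniform convexity nor motion can be dropped if the exponent is to fall below $n$. Combining the two theorems gives the exact orders.

**Theorem 3** *Let $1\le m\le2n-3$ and $\mu>0$. For $0<\varepsilon\le\varepsilon_0$, uniformly in $0\le\nu\le1$,*
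$$N_\nu(\varepsilon,\infty)\asymp\frac{\varepsilon^{1-n}}{\varepsilon+\nu\sqrt\varepsilon}.$$
*For fixed $\nu>0$, uniformly in $0\le H\le\infty$ and with constants that also depend on $\nu$,*
$$N_\nu(\varepsilon,H)\asymp\frac{\varepsilon^{1-n}}{\varepsilon+\min\{H,\sqrt\varepsilon\}} .$$

**Proof.** The lower bounds follow from Theorem 2. The first upper bound is Theorem 1 with $v\equiv\nu$.

For the second, run Q-SKELETON($h$) with $h\asymp\sqrt\varepsilon$. It requests $O(\varepsilon^{1/2-n})$ transitions. If $H\ge2h$, they can be observed directly.

If $h^2\le H<2h$, reproduce each one exactly by at most $4h/H$ consecutive transitions of duration at most $H$. The total is $O(\varepsilon^{1-n}/H)$.

If $H<h^2$, reproduce each one by Euler's method with $O(1/h)$ steps of length at most $h^2$. One observation per step gives $f$ and $g$ at the current point up to $O(h^2)$. The resulting end state and cost have errors $O(h^3)$, which Remark 4.3 permits. The total is $O(\varepsilon^{-n})$. □

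A time-periodic problem in $d$ space dimensions becomes a system with $n=d+1$ and $|f|\ge1$ when time is added as a state. Under (A1)–(A3) and with at most $d$ controls, the worst-case number of transitions is therefore of order $\varepsilon^{-(d+1/2)}$. The lower bound applies because (9) with $\nu=1$ has this form. In this sense time counts as half a dimension.

## 6 Conclusions

For the moving, uniformly convex systems of Theorem 3, with cost measured in observed transitions, the optimal choice of $k$ and $h$ sought in [14] can now be stated. The finest mesh size should be of the order of the desired error, and the time step should be of the order of its square root. Between $\varepsilon$ and $\sqrt\varepsilon$, the number of transitions is inversely proportional to the allowed duration. Beyond $\sqrt\varepsilon$, its order no longer changes. The algorithm finds the cells to refine and their durations from the data, and it stops on a computable enclosure of the value function.

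The result has limits. The learner needs a simulator that can be started anywhere, and a priori bounds for the constants in (A1)–(A3). We have counted observations and not arithmetic, and the auxiliary grid in (3) is much larger than the data. The lower bounds concern deterministic learners. We leave open the corresponding orders for randomized learners, for noisy observations and for smoother data.
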